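# Minimax Regret for Reinforcement Learning with Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for smooth Markov decision processes (MDPs) approach $\sqrt K$ as the order of smoothness grows, which suggests that smooth dynamics remove the curse of dimensionality from reinforcement learning. However, the assumptions behind these bounds force the optimal $Q$-function to be smooth, and smooth dynamics do not. We study MDPs whose reward and transition operator are smooth of order $\nu$, while the optimal value is only Lipschitz. This family contains the Lipschitz, Strongly Smooth and Weakly Smooth MDPs, and every control system $s'=F(s,a,\xi)$ with $F$ smooth in $(s,a)$. We prove that its minimax regret over $K$ episodes, in state-action dimension $d$, is
$$\widetilde\Theta\Big(K^{\max\left\{\frac{\nu+d}{2\nu+d},\ \frac{d-1}{d}\right\}}\Big),$$
and that a polynomial-time algorithm attains it. For $d\ge3$, smoothness therefore stops helping at $\nu=d/(d-2)$. For smooth control systems, the limiting exponent as $\nu\to\infty$ lies between $1-\frac2{d+2}$ and $1-\frac2{d+6}$. The lower bound already holds for affine dynamics with random coefficients and known quadratic rewards. If the noise is additive, with any unknown law, the exponent is $\frac{\nu+d}{2\nu+d}$ for every $\nu$.

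## 1. Introduction

In *reinforcement learning* (RL), an agent learns to control an unknown environment by acting in it. Its *regret* is the reward lost over $K$ episodes relative to an optimal policy. Regret is well understood for finite MDPs (Azar et al., 2017), but physical systems have continuous states and actions. If their dynamics are only known to be Lipschitz, the optimal regret is of order $K^{\frac{d+1}{d+2}}$ (Song & Sun, 2019; Sinclair et al., 2019), which is close to linear even for moderate $d$.

Physical laws are usually much more regular than this. Maran et al. (2024a) proposed to exploit that fact, with the aim of obtaining regret bounds that improve with smoothness in any smooth MDP. They introduced Strongly and Weakly Smooth MDPs, and proved bounds whose exponent tends to $1/2$ as the smoothness grows. Later work obtained sharper rates under related assumptions (Maran et al., 2024b;c; Hu & Simchi-Levi, 2026).

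**Why Smooth Dynamics?** All these assumptions imply that the optimal $Q$-function is smooth. Smooth equations of motion do not imply it. Maximizing over actions creates kinks in the value function, and the dynamics carry them back to earlier stages unless the noise happens to erase them. In fact, a deterministic system is Weakly Smooth beyond the Lipschitz level only if its next state is constant (Proposition 1). For a general smooth control system, the best guarantee we know of is still the Lipschitz one. We ask how much smoothness of the dynamics is worth by itself.

**Our Contributions.** We define *Transition-Smooth MDPs*, which contain the earlier smooth families and all smooth control systems (Section 3). We design an algorithm for them, based on a multiscale expansion of the optimistic value whose terms all decrease over time (Section 4). Our main result is the minimax regret of this family, for every $\nu\ge1$ and every dimension (Section 5).

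We then consider control systems. In high dimension, their smoothness is worth about as much as halving the dimension, and no order of smoothness is worth more. The curse disappears when the noise is additive. Table 1 collects the exponents. Section 6 discusses earlier work, and all proofs are in Appendix B.

| Family | Lower bound | Upper bound |
|---|---|---|
| Transition-Smooth MDPs | $\max\{\frac{\nu+d}{2\nu+d},\,1-\frac1d\}$ | matching |
| Smooth systems, $\nu(d-2)\le d$ | $\frac{\nu+d}{2\nu+d}$ | matching |
| Smooth systems, $\nu\ge2$ | $1-\frac2{d+2}$ | $1-\frac2{d+6}$ |
| Smooth systems, $\nu\ge 2$, $d_S\le2$ | $1-\frac2{d+2}$ | $1-\frac2{d+2}+\frac d{2\nu}$ |
| Smooth systems, additive noise | $\frac{\nu+d}{2\nu+d}$ | matching |

*Table 1. Exponents of $K$ proved in this paper. Here $d_S$ is the state dimension. Treating a smooth system as a Lipschitz MDP gives $1-\frac1{d+2}$.*

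## 2. Preliminaries

**Markov decision processes and policies.** The state and action spaces are $\mathcal S=[-1,1]^{d_S}$ and $\mathcal A=[-1,1]^{d_A}$, with $d_S,d_A\ge1$. We write $\mathcal Z=\mathcal S\times\mathcal A$, $z=(s,a)$ and $d=d_S+d_A$.

In episode $k\in[K]$, the agent picks a policy $\pi_k$ and the environment picks an arbitrary initial state $s_1^k$. At stage $h\in[H]$, the agent observes $r_h(z_h^k)$ plus conditionally centered $1$-subgaussian noise. It then moves to $s_{h+1}^k\sim p_h(\cdot|z_h^k)$. Rewards and transitions are unknown.

**Value functions and Bellman operators.** The transition operator is $P_hg(z)=\int g(s')\,p_h(ds'|z)$, with $P_H=0$. The Bellman optimality operator is $\mathcal T_hf=r_h+P_h[\sup_af(\cdot,a)]$. The functions $Q_h^\pi,V_h^\pi,Q_h^*,V_h^*$ are defined as usual. As in Maran et al. (2024a), we normalize so that $|Q_h^\pi|\le1$, which implies $|r_h|\le2$.

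**Agent's goal.** The agent seeks to minimize the regret
$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Smoothness of real functions.** We write $|x|$ for the maximum norm, and use it for Lipschitz constants. Let $\nu\ge1$ be real and $\nu_*=\lceil\nu\rceil-1$. The norm $\|f\|_{\mathcal C^\nu}$ is the maximum of the sup norms of the derivatives of order at most $\nu_*$ and the $(\nu-\nu_*)$-Hölder constants of those of order $\nu_*$. Thus $\nu=1$ means Lipschitz, and order $\nu$ in Maran et al. (2024a) is order $\nu+1$ here.

The constants $C,c$ and those implicit in $\lesssim$ depend only on $\nu$ and $d$. The notation $\widetilde O$ also hides powers of logarithms of the parameters. We use three standard facts about functions on cubes.

- **(F1)** On a cube of side $w$, $f$ is within $C\|f\|_{\mathcal C^\nu}w^\nu$ of its Taylor polynomial of degree $\nu_*$.
- **(F2)** If $\rho\le1$ and the derivatives of $f$ of each order $i\le\lceil\nu\rceil$ are bounded by $A\rho^{-i}$, then $\|f\|_{\mathcal C^\nu}\lesssim A\rho^{-\nu}$.
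- **(F3)** If the coordinates of $F$ have $\mathcal C^\nu$ norm at most $B$, with $B\ge1$, then $\|g\circ F\|_{\mathcal C^\nu}\lesssim B^{\lceil\nu\rceil}\|g\|_{\mathcal C^\nu}$.

## 3. Smoothness of the Dynamics

An MDP is *Weakly Smooth* if $\|\mathcal T_hf\|_{\mathcal C^\nu}\le C_{\mathcal T}(\|f\|_{\mathcal C^\nu}+1)$ for all $f$ and $h$. Our first assumption removes the maximization over actions from this condition.

**Assumption 1 (Transition-Smooth MDP).** There are $B,L\ge1$ such that, for every $h$, the function $V_h^*$ is $L$-Lipschitz and
$$\|r_h\|_{\mathcal C^\nu}\le B,\qquad \|P_hg\|_{\mathcal C^\nu}\le B\|g\|_{\mathcal C^\nu}\quad\text{for all }g\in\mathcal C^\nu(\mathcal S).$$

No transition density is required. The main example is the usual model of stochastic control.

**Assumption 2 (Smooth system).** We have $s_{h+1}=F_h(z_h,\xi_h)$, where the unobserved noise $\xi_h$ is drawn independently of the past from an arbitrary unknown law. The reward $r_h$ and, for every $\xi$, the coordinates of $F_h(\cdot,\xi):\mathcal Z\to\mathcal S$ have $\mathcal C^\nu$ norm at most $B$, with $B\ge1$. The noise is *additive* if $F_h(z,\xi)=f_h(z)+\xi$ and $\mathbb E\xi_h=0$.

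The agent knows $\nu$, $B$ and $L$.

**Proposition 1.**

(a) A smooth system is Transition-Smooth, with constants $CB^{\lceil\nu\rceil}$ and $L\le(CB)^H$. If $\nu\ge2$, there is $1\le\Lambda\le(CB^2)^H$ such that every $Q_h^*$ is $\Lambda$-Lipschitz and $Q_h^*+\Lambda\|\cdot\|_2^2$ is convex.

(b) A Weakly Smooth MDP is Transition-Smooth of the same order.

(c) For $\nu>1$, a deterministic smooth system is Weakly Smooth only if all its transition maps are constant.

## 4. Monotone Multiscale Representations

We first explain the idea. A Lipschitz function is a sum of pieces, one for each dyadic scale $\rho$. The piece at scale $\rho$ has size $\rho$ and $\mathcal C^\nu$ norm $\rho^{1-\nu}$. Its image under $P_h$ is rougher when $\rho$ is small, but is also observed with less noise. Put
$$\gamma=\frac{\nu}{2\nu+d}.$$
Local polynomial regression from $K$ samples estimates this image with error $\rho(K\rho^d)^{-\gamma}$. Over $K^{-1/d}\le\rho\le1$, the largest error is $\max\{K^{-\gamma},K^{-1/d}\}$.

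In RL, the function to be decomposed is itself being learned from the same data. Moreover, as an optimistic value decreases, its ordinary wavelet pieces move both up and down, so old upper bounds on them become invalid. We construct pieces that can only decrease, and estimate each version of a piece only from later data. No union bound over value functions is then needed.

### 4.1. A monotone expansion

Let $\underline V^k,\overline V^k$, $k\ge0$, be $L$-Lipschitz functions on $\mathcal S$ with
$$\underline V^0=-1,\qquad\overline V^0=1,\qquad\underline V^{k-1}\le\underline V^k\le\overline V^k\le\overline V^{k-1}.\tag{1}$$
Put $W^k=\overline V^k-\underline V^k$, $\rho_j=2^{-j}$, $A_j=18HL\rho_j$ and $\mathcal X_j=\rho_j\mathbb Z^{d_S}\cap\mathcal S$.

Fix a piecewise polynomial $\psi\ge0$ supported in $[-1,1]$, with $\lceil\nu\rceil$ continuous derivatives, whose integer translates sum to one. The functions $\psi_{j,x}(s)=\prod_i\psi((s_i-x_i)/\rho_j)$, $x\in\mathcal X_j$, form a partition of unity on $\mathcal S$.

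Each grid point follows $\overline V^k$ until its uncertainty reaches its own scale, and then freezes:
$$\tau_j(x)=\inf\{k:W^k(x)\le6HL\rho_j\},\qquad u_j^k(x)=\overline V^{\min\{k,\tau_j(x)\}}(x)+3L\rho_j.$$

**Definition 1 (Monotone expansion).** For a depth $J\ge1$ and $j\in[J]$, let
$$g_j^k(s)=\sum_{y\in\mathcal X_{j-1}}\sum_{x\in\mathcal X_j}\psi_{j-1,y}(s)\,\psi_{j,x}(s)\,\mathbf 1\{k\ge\tau_{j-1}(y)\}\big(u_j^k(x)-u_{j-1}^k(y)\big),$$
and let $\overline G^k=1+3L+\sum_{j=1}^Jg_j^k$.

These functions depend only on the sequence (1) up to index $k$.

**Lemma 1.** Each $g_j^k$ takes values in $[-A_j,0]$, is nonincreasing in $k$, and satisfies $\|g_j^k\|_{\mathcal C^\nu}\lesssim A_j\rho_j^{-\nu}$. Moreover,
$$\overline V^k\le\overline G^k\le\overline V^k+\tfrac1HW^k+10HL\rho_J.$$

### 4.2. Tracking a decreasing target

Fix a stage, and let $z_t$ be the pair visited there in episode $t$. A *tracker* works in the following setting.

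- There are unknown functions $f^1\ge\dots\ge f^K:\mathcal Z\to[-A,A]$, and $f^i$ is determined before episode $i$.
- In episode $t$, the tracker receives a number $y_t^i$ for every $i\le t$. Given the history up to $z_t$, the error $y_t^i-f^i(z_t)$ is centered and $A$-subgaussian.
- The space $\mathcal Z$ is partitioned into $N$ cells, and there are features $\varphi:\mathcal Z\to\mathbb R^m$ with $0<\|\varphi\|_2\le1$. On each cell, each $f^i$ is within $\alpha$ of some $\theta^\top\varphi$ with $\|\theta\|_2\le\Theta$, where $\Theta\ge A$.

Set $\lambda=(A/\Theta)^2$, $\ell=2m\log(1+K/\lambda)$ and $\beta=1+\sqrt{\ell+2\log(NK/\delta')}$. For $i\le k$ and $z\in\mathcal Z$, let $I$ be the set of $t\in[i,k-1]$ for which $z_t$ is in the cell of $z$. With $\Phi=\lambda\,\mathrm{Id}+\sum_{t\in I}\varphi(z_t)\varphi(z_t)^\top$, define
$$\hat f^{i,k}(z)=\varphi(z)^\top\Phi^{-1}\sum_{t\in I}\varphi(z_t)y_t^i,\qquad b^{i,k}(z)=\alpha+\big(\beta A+\alpha\sqrt{|I|}\big)\|\varphi(z)\|_{\Phi^{-1}}.$$
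Before episode $k$, the tracker outputs
$$U^k=\min\Big\{A,\ \min_{i\le k}\big(\hat f^{i,k}+b^{i,k}\big)\Big\}.$$

**Lemma 2.** Suppose $m\le C$. With probability at least $1-\delta'$, we have $U^k\ge f^k$ for all $k$, and
$$\sum_{k=1}^K(U^k-f^k)(z_k)\le\frac1H\sum_{k=1}^K(f^k-f^K)(z_k)+\widetilde O\Big(\sqrt H\big(A\sqrt{KN}+\alpha K\big)\Big).$$

### 4.3. Transition-Smooth MDPs: Multiscale-UCB

We may assume $K\ge2^d$. Let
$$J=\lfloor d^{-1}\log_2K\rfloor,\qquad w_j=\rho_j(K\rho_j^d)^{-\frac1{2\nu+d}}\quad(0\le j\le J).\tag{2}$$
A tracker of *level* $j$ uses dyadic cubes with side in $(w_j/2,w_j]$ as cells. Its features are the $m$ monomials of degree at most $\nu_*$, centered at the center of the cell and divided by $\sqrt m$. Before evaluating them, we round $z$ to the center of its cube in a common dyadic grid, of side between $\frac14\min_jw_j^\nu$ and $\frac12\min_jw_j^\nu$. The parameters are $A=A_j$ and
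$$N_j\lesssim w_j^{-d},\qquad\Theta_j=CBA_j\rho_j^{-\nu},\qquad\alpha_j=CBA_j(w_j/\rho_j)^\nu.$$

The algorithm maintains a sequence (1) for every stage. Before episode $k$, it performs the following steps for $h=H,\dots,1$.

1. **Upper estimate.** Expand $\overline V_{h+1}^k$ as in Definition 1. Run a level-$0$ tracker for $r_h$ on the observed rewards. For $j\in[J]$, run a level-$j$ tracker for $f^i=P_hg_{h+1,j}^i$, with $y_t^i=g_{h+1,j}^i(s_{h+1}^t)$. Set
$$\overline Q_h^k=1+3L+\sum_{j=0}^JU_{h,j}^k\quad(h<H),\qquad\overline Q_H^k=U_{H,0}^k.$$

2. **Lower estimate.** Obtain $-\underline Q_h^k$ in the same way from the negated rewards and the pair $-\overline V_{h+1}^k\le-\underline V_{h+1}^k$. Denote the expansion of $-\underline V_{h+1}^k$ by $-\underline G_{h+1}^k$.

3. **Lipschitz envelopes.** Set
$$\overline V_h^k(s)=\max\Big\{\underline V_h^{k-1}(s),\ \min\Big\{\overline V_h^{k-1}(s),\ \inf_x\big[\max_a\overline Q_h^k(x,a)+L|s-x|\big]\Big\}\Big\},$$
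$$\underline V_h^k(s)=\min\Big\{\overline V_h^k(s),\ \max\Big\{\underline V_h^{k-1}(s),\ \sup_x\big[\max_a\underline Q_h^k(x,a)-L|s-x|\big]\Big\}\Big\}.$$

The agent then acts greedily with respect to $\overline Q_h^k$.

Step 3 always preserves (1) and the Lipschitz constant. Since $w_j\ge K^{-1/d}$, the $Q$-estimates are constant on each of $O(K^\nu)$ cubes, and every optimization above is a finite enumeration. For fixed $\nu$ and $d$, the number of arithmetic operations is polynomial in $K$ and $H$.

## 5. Theoretical Guarantees

**Theorem 1.** In a Transition-Smooth MDP, with probability at least $1-\delta$, Multiscale-UCB with $\delta'=\delta/(4H(J+1))$ satisfies
$$R_K\le\widetilde O\Big(BLH^{5/2}\,K^{\max\left\{\frac{\nu+d}{2\nu+d},\ \frac{d-1}d\right\}}\Big).$$

The exponent is below the Lipschitz one for every $\nu>1$ and every $d$. Any exponential dependence on $H$ enters only through $L$. The next result shows that both terms in the maximum are necessary.

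**Theorem 2.** Let $H\ge\lceil d_S/d_A\rceil+2$ and $B,L\ge C$. For every algorithm and every $K$:

(a) some deterministic smooth system satisfying Assumption 1 has $\mathbb E R_K\ge cK^{\frac{\nu+d}{2\nu+d}}$;

(b) some Transition-Smooth MDP has $\mathbb E R_K\ge cK^{\frac{d-1}d}$, even if the rewards are known.

Part (a) is the usual smooth-bandit bound, and part (b) is new. Taking $\delta=1/K$, Theorems 1 and 2 determine the dependence of the minimax regret on $K$ up to logarithms. It equals the bandit rate exactly when $\nu(d-2)\le d$.

One might hope that the saturation comes from the generality of Assumption 1. It also occurs in very simple control systems.

**Theorem 3.** Let $H\ge\lceil d_S/d_A\rceil+2$. There are fixed rewards, polynomials of degree at most two, with the following property. For every algorithm and every $K$, some system in which every map $F_h(\cdot,\xi)$ is affine has
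$$\mathbb E R_K\ge c_d\,K^{1-\frac2{d+2}},$$
where $c_d>0$ depends only on $d$. These systems satisfy Assumption 2 for every $\nu$, with $B=2$.

Hence, for $d\ge3$, no regret bound for smooth systems can approach $\sqrt K$ as $\nu\to\infty$. The instance is not a classical linear quadratic regulator: its coefficients are random, its actions are bounded, and one reward is indefinite. Its exponent is close to the truth for all smooth systems.

**Theorem 4.** For smooth systems with $\nu\ge2$, there are algorithms that, with probability at least $1-\delta$, achieve respectively

(a) $R_K\le\widetilde O\big(H\Lambda K^{1-\frac2{d+6}}\big)$, where $\Lambda=(CB^2)^H$ is the bound of Proposition 1;

(b) $R_K\le\widetilde O\big((CB)^{CH}K^{1-\frac2{d'}+\frac d{2\nu}}\big)$, where $d'=d+\max\{2,d_S\}$.

The minimax exponent of very smooth systems is therefore $1-\frac2d+O(d^{-2})$, compared with $1-\frac1d+O(d^{-2})$ for Lipschitz ones. For $d_S\le2$, it converges to exactly $\frac d{d+2}$ as $\nu\to\infty$.

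The obstruction requires noise that interacts with the state and the action.

**Theorem 5.** For smooth systems with additive noise and $L$-Lipschitz optimal values, there is an algorithm that, with probability at least $1-\delta$, achieves
$$R_K\le\widetilde O\big(BLH^{5/2}K^{\frac{\nu+d}{2\nu+d}}\big).$$

This covers deterministic systems. The exponent is optimal by Theorem 2(a).

## 6. Comparison with Related Literature

### 6.1. Lipschitz MDPs

Song & Sun (2019) and Sinclair et al. (2019) obtain regret $K^{\frac{d+1}{d+2}}$ by discretization. Domingues et al. (2021) and Long et al. (2026) study model-based kernel smoothing, using Lipschitz envelopes as in our Step 3. These bounds do not improve with higher smoothness.

**Lipschitz MDPs are Transition-Smooth with $\nu=1$.** They are Weakly Smooth at that order (Maran et al., 2024a), so Proposition 1(b) applies. Theorem 1 recovers their exponent.

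### 6.2. Smooth and Kernelized MDPs

In our convention, Maran et al. (2024a) prove regret $K^{\frac{\nu+3d/2}{2\nu+d}}$ for Weakly Smooth MDPs. Maran et al. (2024b) obtain the optimal sample complexity with a generative model, in a periodic version of that setting. Maran et al. (2024c) prove $K^{\frac{\nu+2d}{2\nu+2d}}$ when $\mathcal T_h$ maps bounded functions to smooth ones. Hu & Simchi-Levi (2026) determine the minimax regret when rewards and transition densities lie in a Sobolev RKHS.

**These families exclude general smooth systems.** Proposition 1(c) shows this for deterministic dynamics. Their exponents are smaller than that of Theorem 1 for large $\nu$ and $d\ge3$. Theorem 3 shows that such exponents cannot be extended to smooth systems by any algorithm.

### 6.3. Additive noise

Kakade et al. (2020) and Ren et al. (2022) assume Gaussian noise. From the latter work, Maran et al. (2024a) derive the exponent $\frac{\nu+d}{2\nu}$ for smooth dynamics. Curi et al. (2020) use optimism over calibrated models with a known noise law. Alharbi et al. (2023) exploit additive disturbances when the map $f$ is known or estimated. Theorem 5 learns both the map and the noise law, and needs no density.

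### 6.4. Origins of the techniques

Several ingredients come from earlier work.

- Splitting an expectation into levels of decreasing variance is the idea of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).
- Frozen reference values appear in tabular RL (Zhang et al., 2020), and Li et al. (2021) freeze them using upper and lower bounds. The $1+1/H$ recursion is that of Jin et al. (2018).
- Local polynomial confidence bounds follow Liu et al. (2021) and Maran et al. (2024c). The weights in the proof of Lemma 2 are a form of online Lewis weights (Woodruff & Yasuda, 2023).
- Moment matching against $|x|$ goes back to Lepski et al. (1999).
- Theorem 4(a) uses the max-plus representation of semiconvex functions (Fleming & McEneaney, 2000; Gaubert et al., 2011).

To our knowledge, the monotone expansion and the instances of Theorems 2(b) and 3 are new.

## 7. Conclusions

We determined the minimax regret exponent of MDPs with a smooth transition operator and Lipschitz values. It follows the bandit rate while $\nu(d-2)\le d$, and equals $1-1/d$ afterwards. In smooth control systems, the curse of dimensionality persists under multiplicative noise and disappears under additive noise.

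**Future works.** Our bounds for smooth systems do not match in every regime. In particular, for $d_S>2$ we do not know whether the limiting exponent is $\frac d{d+2}$. We have also not optimized the dependence on $H$, $B$ and $L$.

## A. Notation

| Symbol | Meaning |
|---|---|
| $\gamma$ | $\nu/(2\nu+d)$ |
| $\rho_j,\ A_j$ | scale and amplitude of level $j$ |
| $w_j,\ N_j,\ \alpha_j$ | cell width, number of cells and approximation error of level $j$ |
| $\overline V,\ \underline V,\ W$ | upper envelope, lower envelope and their difference |
| $\overline G,\ \underline G$ | monotone expansions of the envelopes |
| $\Lambda$ | Lipschitz and semiconvexity constant of $Q^*$ |

## B. Omitted Proofs

We use three results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 11–12). Let $\varphi_t$ be predictable vectors and $\Phi_t=\lambda\,\mathrm{Id}+\sum_{u\le t}\varphi_u\varphi_u^\top$.

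- **(R1)** For conditionally centered $A$-subgaussian $\eta_t$, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{u\le t}\varphi_u\eta_u\Big\|_{\Phi_t^{-1}}^2\le A^2\big(\log\det(\Phi_t/\lambda)+2\log(1/\delta)\big).$$
- **(R2)** $\sum_{t\le n}\min\{1,\|\varphi_t\|^2_{\Phi_{t-1}^{-1}}\}\le2\log\det(\Phi_n/\lambda)$.
- **(R3)** If $u\le t$ and $\det\Phi_t\le2\det\Phi_u$, then $\Phi_u^{-1}\preceq2\Phi_t^{-1}$.

### B.1. Relations between the families (Proposition 1)

(a) Average (F3) over $\xi$ to bound $P_hg$. Also,
$$\mathrm{Lip}(V_h^*)\le\mathrm{Lip}(Q_h^*)\le CB\big(1+\mathrm{Lip}(V_{h+1}^*)\big).$$
This recursion remains valid if the actions are restricted to a fixed subset.

Say that $f$ has *defect* at most $\Lambda$ if $f+\Lambda\|\cdot\|_2^2$ is convex. Equivalently, for $t\in[0,1]$,
$$f(tz+(1-t)z')\le tf(z)+(1-t)f(z')+\Lambda t(1-t)\|z-z'\|_2^2.$$
Averages and suprema preserve this property. For $\nu\ge2$ and $F=F_h(\cdot,\xi)$, the point $F(tz+(1-t)z')$ is within $CBt(1-t)\|z-z'\|_2^2$ of $tF(z)+(1-t)F(z')\in\mathcal S$. Hence
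$$\mathrm{defect}(V_h^*)\le\mathrm{defect}(Q_h^*)\le CB+CB\,\mathrm{Lip}(V_{h+1}^*)+CB^2\,\mathrm{defect}(V_{h+1}^*).$$
Backward induction gives the claim.

(b) We have $r_h=\mathcal T_h0$. For $f(s,a)=g(s)$, we have $P_hg=\mathcal T_hf-\mathcal T_h0$, so $\|P_hg\|_{\mathcal C^\nu}\le C_{\mathcal T}(\|g\|_{\mathcal C^\nu}+2)$. Rescaling $g$ removes the additive term. By induction $Q_h^*\in\mathcal C^\nu$, so $V_h^*$ is Lipschitz.

(c) If $F_h$ is not constant, some coordinate $F_{h,i}$ has a nonzero gradient at an interior point $z_0$. Take $f(s,a)=a_1(s_i-F_{h,i}(z_0))$. Then $\mathcal T_hf-\mathcal T_h0=|F_{h,i}-F_{h,i}(z_0)|$, which is not differentiable at $z_0$. ∎

### B.2. The monotone expansion (Lemma 1)

**Order of freezing.** Only pairs with $|x-y|\le3\rho_j$ contribute to $g_j^k$. Fix such a pair. Since $W^k$ is $2L$-Lipschitz, $W^k(x)\le6HL\rho_j$ implies
$$W^k(y)\le(6H+6)L\rho_j\le6HL\rho_{j-1}.$$
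Therefore
$$\tau:=\tau_{j-1}(y)\le\tau_j(x).\tag{3}$$

**Coefficients.** The coefficient of this pair is zero for $k<\tau$. For $k\ge\tau$, the value $u_{j-1}^k(y)=\overline V^\tau(y)+6L\rho_j$ is constant, while $u_j^k(x)$ is nonincreasing. By (1) and (3),
$$u_j^k(x)\le\overline V^\tau(x)+3L\rho_j\le\overline V^\tau(y)+6L\rho_j,$$
$$u_j^k(x)\ge\underline V^\tau(x)+3L\rho_j\ge\underline V^\tau(y)\ge\overline V^\tau(y)-12HL\rho_j.$$
So the coefficient is nonincreasing over all $k$ and lies in $[-A_j,0]$. The same holds for $g_j^k(s)$, which is a convex combination of such coefficients. At most $C$ terms are active near any point, so (F2) gives the norm bound.

**Approximation.** Fix $s$. Draw $x_0,\dots,x_J$ independently, with $\mathbb P(x_j=x)=\psi_{j,x}(s)$. By (3),
$$0=\tau_0(x_0)\le\tau_1(x_1)\le\dots\le\tau_J(x_J),$$
and $u_0^k=1+3L$. Let $i$ be the largest index in $[J]$ with $\tau_{i-1}(x_{i-1})\le k$. The sum in Definition 1 telescopes, giving $\overline G^k(s)=\mathbb E[u_i^k(x_i)]$.

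We always have $u_i^k(x_i)\ge\overline V^k(x_i)+3L\rho_i\ge\overline V^k(s)$. For the upper bound there are two cases.

- If $k<\tau_i(x_i)$, then $W^k(s)>(6H-2)L\rho_i\ge4HL\rho_i$. Thus
$$u_i^k(x_i)\le\overline V^k(s)+4L\rho_i\le\overline V^k(s)+W^k(s)/H.$$
- Otherwise $i=J$, by maximality, and
$$u_J^k(x_J)\le\underline V^{\tau_J(x_J)}(x_J)+(6H+3)L\rho_J\le\overline V^k(s)+10HL\rho_J.$$

Taking expectations ends the proof. ∎

### B.3. The tracking bound (Lemma 2)

**Confidence.** Fix $i$ and a cell, and apply (R1) to the visits from episode $i$ onward. The ridge error at $z$ is at most $\alpha$ plus $\|\varphi(z)\|_{\Phi^{-1}}$ times the sum of three terms:

- $(\beta-1)A$, from the noise;
- $\sqrt\lambda\,\Theta=A$, from regularization;
- $\alpha\sqrt{|I|}$, from misspecification.

A union bound over the $NK$ choices gives $|\hat f^{i,k}-f^i|\le b^{i,k}$ everywhere, for all $i\le k$. Since $f^i\ge f^k$, we obtain
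$$0\le U^k-f^k\le(f^i-f^k)+2\min\{A,b^{i,k}\}\qquad\text{for every }i\le k.\tag{4}$$

**Blocks.** If $N>K$, the claim follows from the trivial bound $2AK$. Otherwise, split the visits to each cell into consecutive blocks of $n_0=\lceil K/N\rceil$ visits, the last possibly shorter. There are at most $2N$ blocks.

Fix one block and number its visits $t=1,\dots,n$. Write $z_t,\varphi_t,f_t$ for the point, feature and target at visit $t$.

**Weights.** Define
$$\mathbf M_0=\lambda\,\mathrm{Id},\qquad\omega_t=\|\varphi_t\|_{\mathbf M_{t-1}^{-1}},\qquad\mathbf M_t=\mathbf M_{t-1}+\varphi_t\varphi_t^\top/\omega_t,$$
$$X_t(\theta)=\sqrt\lambda\|\theta\|_2+\sum_{u\le t}|\theta^\top\varphi_u|.$$
For $u\le t$, we have $|\theta^\top\varphi_u|\le\omega_u\|\theta\|_{\mathbf M_{u-1}}\le\omega_u\|\theta\|_{\mathbf M_t}$. Also $\sqrt\lambda\|\theta\|_2\le\|\theta\|_{\mathbf M_t}$. Inserting these in the definition of $\|\theta\|_{\mathbf M_t}^2$ gives $\|\theta\|_{\mathbf M_t}\le X_t(\theta)$. Consequently,
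$$X_t(\theta)\le(1+\omega_t)X_{t-1}(\theta).\tag{5}$$
The same bound shows that the eigenvalues of $\mathbf M_n$ are at most $(\sqrt\lambda+n)^2$. Since $\det\mathbf M_t=(1+\omega_t)\det\mathbf M_{t-1}$, it follows that $\sum_t\log(1+\omega_t)\le\ell$.

**Intervals.** From left to right, split the block into maximal intervals $[p,q]$ satisfying
$$\prod_{t=p+1}^q(1+\omega_t)\le1+1/H.$$
For each interval except the last, the product over $(p,q+1]$ exceeds $1+1/H$. These ranges are disjoint, so there are at most $1+2H\ell\le3H\ell$ intervals. At each $t\in[p,q]$, apply (4) with $i$ equal to the episode of visit $p$.

**Bonus terms.** By (R2) on each interval and Cauchy–Schwarz, the bonus terms of the block sum to at most
$$2\alpha n+2\big(\beta A+\alpha\sqrt{n_0}\big)\,\ell\sqrt{3Hn}.$$

**Drift terms.** On the interval $[p,q]$, let $D=f_p-f_q\ge0$. On the cell, $D$ is within $2\alpha$ of some $\theta^\top\varphi$ with $\|\theta\|_2\le2\Theta$. By (5),
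$$\begin{aligned}\sum_{t=p}^q(f_p-f_t)(z_t)&\le\sum_{t=p+1}^qD(z_t)\le2\alpha(q-p)+X_q(\theta)-X_p(\theta)\\&\le2\alpha(q-p)+\frac1H\Big(2A+2\alpha n+\sum_{u\le p}D(z_u)\Big).\end{aligned}$$
For fixed $u$, monotonicity shows that the drops $D(z_u)$ of the intervals with $p\ge u$ sum to at most $(f_u-f^K)(z_u)$. The drift terms of the block therefore sum to at most
$$2\alpha n+6\ell(A+\alpha n)+\frac1H\sum_{u=1}^n(f_u-f^K)(z_u).$$
Sum over the at most $2N$ blocks and use $n_0\le2K/N$. ∎

### B.4. Proof of the regret bound for Multiscale-UCB (Theorem 1)

**The trackers apply.** By Lemma 1 and Assumption 1, the level-$j$ targets are nonincreasing, bounded by $A_j$, and have $\mathcal C^\nu$ norm $\lesssim BA_j\rho_j^{-\nu}$. By (F1), the parameters $\Theta_j$ and $\alpha_j$ are valid. Rounding changes a target by at most $C\|f\|_{\mathcal C^\nu}w_j^\nu$, which is absorbed in $\alpha_j$.

The function $g_{h+1,j}^i$ is computed before episode $i$, so the noise condition holds for all $t\ge i$. Thus Lemma 2 holds for all trackers with probability at least $1-\delta/2$. We work on this event and on the Azuma–Hoeffding events used below. All quantities at stage $H+1$ are zero.

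**Optimism.** We use induction on $k$ and backward induction on $h$. If $\underline V_{h+1}^k\le V_{h+1}^*\le\overline V_{h+1}^k$, Lemmas 1 and 2 give
$$\underline Q_h^k\le r_h+P_h\underline G_{h+1}^k\le Q_h^*\le r_h+P_h\overline G_{h+1}^k\le\overline Q_h^k.$$
Because $V_h^*$ is $L$-Lipschitz, Step 3 then gives $\underline V_h^k\le V_h^*\le\overline V_h^k$, and its outermost maximum and minimum have no effect. As the action is greedy,
$$\overline V_h^k(s_h^k)\le\overline Q_h^k(z_h^k),\qquad W_h^k(s_h^k)\le(\overline Q_h^k-\underline Q_h^k)(z_h^k).\tag{6}$$

**Widths.** Define
$$\Delta_h=\sum_k(\overline Q_h^k-\underline Q_h^k)(z_h^k),\qquad Y_h=\sum_kP_h(\overline G_{h+1}^k-\underline G_{h+1}^k)(z_h^k),$$
and, with a sufficiently large hidden factor,
$$E=\widetilde O\Big(\sqrt H\sum_{j=0}^J\big(A_j\sqrt{KN_j}+\alpha_jK\big)+HL\rho_JK\Big).\tag{7}$$
Sum Lemma 2 over the upper and lower trackers of stage $h$. The rewards have no drift. The other drifts add up to $P_h$ applied to
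$$(\overline G^k-\overline G^K)+(\underline G^K-\underline G^k)\le\overline G^k-\underline G^k.$$
Hence
$$\sum_k(\overline Q_h^k-r_h-P_h\overline G_{h+1}^k)(z_h^k)+\sum_k(r_h+P_h\underline G_{h+1}^k-\underline Q_h^k)(z_h^k)\le\frac{Y_h}H+E.\tag{8}$$
In other words, $\Delta_h\le(1+1/H)Y_h+E$.

Lemma 1 gives $\overline G^k-\underline G^k\le(1+2/H)W^k+20HL\rho_J$. Azuma–Hoeffding and (6) give
$$\sum_kP_hW_{h+1}^k(z_h^k)\le\Delta_{h+1}+\widetilde O(\sqrt K).$$
Thus $Y_h\le(1+2/H)\Delta_{h+1}+E$. Iterating from $Y_H=0$ yields $\Delta_h,Y_h\lesssim HE$ for every $h$.

**Regret.** Let $Z_h=\sum_k\big(\overline Q_h^k(z_h^k)-V_h^{\pi_k}(s_h^k)\big)$, so that $R_K\le Z_1$. Its $k$-th term is the value at $z_h^k$ of
$$(\overline Q_h^k-r_h-P_h\overline G_{h+1}^k)+P_h(\overline G_{h+1}^k-\overline V_{h+1}^k)+P_h(\overline V_{h+1}^k-V_{h+1}^{\pi_k}).$$
We sum each part over $k$.

- The first gives at most $Y_h/H+E$, since both sums in (8) are nonnegative.
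- The second gives at most $\Delta_{h+1}/H+E$, by Lemma 1.
- The third gives at most $Z_{h+1}+E$, by Azuma–Hoeffding and (6).

Therefore $Z_h\le Z_{h+1}+CE$, and
$$R_K\lesssim HE.\tag{9}$$
Up to this point, the depth $J$ and the widths $w_j\le1$ were arbitrary.

**Tuning.** With the choice (2),
$$A_j\sqrt{KN_j}+\alpha_jK\lesssim BA_jK(K\rho_j^d)^{-\gamma}=18BHL\,K^{1-\gamma}\rho_j^{1-d\gamma}.$$
Since $K^{-1/d}\le\rho_j\le1$, this is at most $18BHL\max\{K^{1-\gamma},K^{1-1/d}\}$. Finally, $\rho_J\le2K^{-1/d}$ and $J\le\log_2K$. Substituting in (7) and (9) proves the theorem. ∎

### B.5. Proofs of the lower bounds (Theorems 2 and 3)

Let $h_0=\lceil d_S/d_A\rceil+1$. All instances share the following structure.

- Before stage $h_0$, the reward is zero and the next state consists of the first $d_S$ coordinates of the vector $(a,s)$. The agent can therefore reach any $z_{h_0}\in\mathcal Z$.
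- At stage $h_0$, the next state is $(x,0,\dots,0)$ for a scalar $x$.
- At stage $h_0+1$, the reward is $s_1a_1$, the product of the first coordinates. All later states and rewards are zero.

Thus $Q_{h_0}^*(z)=r_{h_0}(z)+\mathbb E[\,|x|\mid z\,]$ and $V_1^*=\max_zQ_{h_0}^*(z)$.

**Lemma 3.** Let $M_0,\dots,M_n$ be such instances, and let $M_i(z)$ be the law of the observation at stage $h_0$ given $z$. Suppose that:

1. there are disjoint sets $\mathcal Z_1,\dots,\mathcal Z_n$ such that, in $M_i$, we have $Q_{h_0}^*\le\max Q_{h_0}^*-\varepsilon$ outside $\mathcal Z_i$;
2. $\sum_{i=1}^n\mathrm{KL}(M_0(z)\|M_i(z))\le\iota$ for every $z$;
3. $n\ge\max\{4,8K\iota\}$.

Then every algorithm has $\mathbb E R_K\ge K\varepsilon/2$ in some $M_i$.

*Proof.* Let $T_i$ count the episodes with $z_{h_0}\in\mathcal Z_i$. By the chain rule, the divergences between the laws of the whole interaction under $M_0$ and $M_i$ sum to at most $K\iota$. Pinsker's and Jensen's inequalities give
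$$\frac1n\sum_i\mathbb E_iT_i\le\frac Kn+K\sqrt{\frac{K\iota}{2n}}\le\frac K2.$$
The claim follows from $\mathbb E_iR_K\ge\varepsilon(K-\mathbb E_iT_i)$. ∎

For Theorem 2, fix a $\mathcal C^\infty$ function $\chi$ supported in $(-1,1)^d$, with $0\le\chi\le\chi(0)=1/2$. Take $n\asymp w^{-d}$ points $z_i\in\mathcal Z$ on a grid of spacing $2w$. Put $\chi_i(z)=\chi((z-z_i)/w)$, $\chi_0=0$ and $\mathcal Z_i=\{|z-z_i|<w\}$. By (F2), $\|\chi_i\|_{\mathcal C^\nu}\lesssim w^{-\nu}$.

**Proof of Theorem 2(a).** In $M_i$, let $x=0$ and $r_{h_0}=w^\nu\chi_i$, with standard Gaussian reward noise. All smoothness constants are at most $C$. Lemma 3 applies with $\varepsilon=w^\nu/2$, $\iota=w^{2\nu}/8$ and $w=cK^{-1/(2\nu+d)}$. ∎

**Proof of Theorem 2(b).** Take $\nu_*+2$ positive points and one negative point in $[-1,1]$. On this set, $|y|$ does not agree with any polynomial of degree at most $\nu_*$. So some signed measure on the set annihilates these polynomials and is positive on $|y|$.

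Normalizing its positive and negative parts gives probability measures $\mu_1,\mu_0$ with equal moments up to order $\nu_*$, and with
$$c_1:=\int|y|\,d(\mu_1-\mu_0)>0.$$
In $M_i$, let $r_{h_0}=0$ and $x=wy$, where $y\sim\mu_0+\chi_i(z)(\mu_1-\mu_0)$. Writing $e_1$ for the first basis vector,
$$P_{h_0}g(z)=\int g(wye_1)\,d\mu_0+\chi_i(z)\int g(wye_1)\,d(\mu_1-\mu_0).$$
By (F1) and moment matching, the last integral is at most $Cw^\nu\|g\|_{\mathcal C^\nu}$ in absolute value. Hence $\|P_{h_0}g\|_{\mathcal C^\nu}\le C\|g\|_{\mathcal C^\nu}$.

Moreover, $Q_{h_0}^*$ is a constant plus $c_1w\chi_i$. It is therefore $C$-Lipschitz, as are all the $V_h^*$. Thus Assumption 1 holds with constants independent of $w$.

The divergence $\mathrm{KL}(M_0(z)\|M_i(z))$ vanishes outside $\mathcal Z_i$. Inside, it is at most $\log2$, because $\chi_i\le1/2$. Apply Lemma 3 with $\iota=\log2$, $\varepsilon=c_1w/2$ and $w=cK^{-1/d}$. ∎

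**Proof of Theorem 3.** Constants in this proof depend only on $d$. Let $w\le1/4$. The dynamics at stage $h_0$ are
$$x=u+\theta^\top z,\qquad\xi=(u,\theta).$$

*The noise laws.* Fix an even $\mathcal C^\infty$ probability density supported in $[-\frac1{4d},\frac1{4d}]$, and let $v$ be its variance. In $M_0$, the noise is an equal mixture of two components.

- In the first, $\theta=0$ and $u$ has density proportional to $w/(w^2+u^2)$ on $[-\frac34,\frac34]$.
- In the second, $u$ is uniform on $[-\frac12,\frac12]$, and the coordinates of $\theta$ have the fixed density. All these variables are independent.

We always have $|\theta^\top z|\le1/4$ and $|x|\le3/4$.

Let $q=d+2$. Choose a function $\zeta$ supported in $[-1,1]$, with $|\zeta|\le1$, which is orthogonal to the polynomials of degree below $q$ and has $c_0:=\int|y|\zeta(y)\,dy>0$. A multiple of the residual of the $L^2[-1,1]$ projection of $|y|$ onto these polynomials has these properties.

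Take points $z_i\in\mathcal Z$ on a grid of spacing $2Rw$, where the constant $R\ge1$ is fixed below. In $M_i$, multiply the density of the second component by
$$1+\zeta\big((u+\theta^\top z_i)/w\big).$$
For each $\theta$, the perturbation is supported in $|u|\le1/2$ and integrates to zero in $u$. The result is therefore a probability density. Note that the noise law does not depend on $z$.

*The perturbation is visible only near $z_i$.* Let $p_i(x|z)$ be the density of $x$, and put $t=(z-z_i)/w$. Conditioning on $\theta$ in the second component gives
$$p_i(x|z)-p_0(x|z)=\tfrac12\Psi_t(x/w),\qquad\Psi_t(y)=\mathbb E\,\zeta(y-\theta^\top t).$$
Suppose $|t|\ge1$, and pick a coordinate $l$ with $|t_l|=|t|$. The density of $\theta^\top t$ is the density of $\theta_lt_l$ convolved with a probability measure. Its $q$-th derivative is thus at most $C|t|^{-q-1}$ in absolute value. Taylor's formula and the vanishing moments of $\zeta$ give
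$$|\Psi_t(y)|\lesssim(1+|t|)^{-q-1}\,\mathbf 1\{|y|\le1+|t|\}.\tag{10}$$
For $|t|<1$, this bound is immediate.

*Information.* The first component ensures that, on $[-\frac34,\frac34]$,
$$p_i(x|z)\ge\frac{w}{2\pi(w^2+x^2)}.$$
Bounding KL by $\chi^2$, substituting $x=wy$ and using (10),
$$\mathrm{KL}(M_0(z)\|M_i(z))\le\int\frac{(p_0-p_i)^2}{p_i}\lesssim w^2\int\Psi_t(y)^2(1+y^2)\,dy\lesssim w^2(1+|t|)^{1-2q}.$$
Since $2q-1>d$, the sum over the grid is at most $\iota=Cw^2$.

*Values.* Set $r_{h_0}(z)=-\frac v2\|z\|_2^2$. This reward depends on neither $w$ nor $i$, and the normalization $|Q_h^\pi|\le1$ holds.

For $u$ uniform on $[-\frac12,\frac12]$ and $|y|\le1/2$, we have $\mathbb E|u+y|=\frac14+y^2$. In $M_0$, the second component therefore contributes $\frac18+\frac v2\|z\|_2^2$ to $\mathbb E|x|$, and $Q_{h_0}^*$ is constant. In $M_i$, it equals this constant plus
$$\frac{w^2}2\int|y|\Psi_t(y)\,dy.$$
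The added term is $c_0w^2/2$ at $z=z_i$. By (10), it is at most $Cw^2(1+|t|)^{1-q}$ everywhere. Choose $R$ so that it is at most $c_0w^2/4$ whenever $|t|\ge R$.

Apply Lemma 3 with $\mathcal Z_i=\{|z-z_i|<Rw\}$, $n\asymp w^{-d}$, $\varepsilon=c_0w^2/4$ and $w=cK^{-1/(d+2)}$. ∎

### B.6. Upper bounds for smooth systems (Theorem 4)

**Part (a).** Let $\varepsilon=K^{-2/(d+6)}$, and define
$$c_y(z)=2\Lambda\|z\|_2^2-y^\top z,\qquad m_h^*(y)=\min_z\big(Q_h^*+c_y\big)(z).$$

*Representation.* By Proposition 1, $Q_h^*+\Lambda\|\cdot\|_2^2$ is convex and $C\Lambda$-Lipschitz. So, for every $z_0$, there is $p$ with $\|p\|_2\le C\Lambda$ such that, for all $z$ and $y$,
$$(Q_h^*+c_y)(z)-(Q_h^*+c_y)(z_0)\ge(p-y)^\top(z-z_0)+\Lambda\|z-z_0\|_2^2\ge-\frac{\|p-y\|_2^2}{4\Lambda}.$$
Let $\mathcal Y$ be a $\Lambda\sqrt\varepsilon$-net of the ball of radius $C\Lambda$, with $|\mathcal Y|\lesssim\varepsilon^{-d/2}$. Then
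$$Q_h^*\le\max_{y\in\mathcal Y}\big[m_h^*(y)-c_y\big]+\Lambda\varepsilon.\tag{11}$$

*Algorithm.* Keep numbers $m_h(y)$, initially $1+\max_zc_y(z)$. Define $\overline Q_h$ as the right side of (11) with $m_h$ in place of $m_h^*$. Let $\overline V_h$ be $\max_a\overline Q_h$ clipped to $[-1,1]$, and let $\overline V_{H+1}=0$.

At each stage, select a maximizing pair $(a,y)$, play $a$, and record for $(h,y)$ the number
$$X=\text{observed reward}+\overline V_{h+1}(s_{h+1})+c_y(z_h).$$
After every batch of $n=\lceil\varepsilon^{-2}\rceil$ records for $(h,y)$, set $m_h(y)$ to their mean plus $b=C\sqrt{\log(2HK|\mathcal Y|/\delta)/n}$. Updates take effect in the next episode.

*Optimism.* If $\overline V_{h+1}\ge V_{h+1}^*$, each record is at least $m_h^*(y)$ plus the reward noise plus $V_{h+1}^*(s_{h+1})-P_hV_{h+1}^*(z_h)$. The last two terms form a subgaussian martingale difference. With high probability, their average over every completed batch is at least $-b$. By induction and (11), $m_h\ge m_h^*$ and $\overline Q_h\ge Q_h^*$ throughout.

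*Regret.* With high probability, all records have magnitude $\widetilde O(\Lambda)$. Each batch mean is used exactly $n$ times, apart from the boundary batches of each $y$. Therefore
$$\sum_km_h^k(y_h^k)\le\sum_kX_h^k+Kb+\widetilde O(\Lambda n|\mathcal Y|).$$
Subtract $\sum_kc_{y_h^k}(z_h^k)$, and use $\overline V_{h+1}^k(s_{h+1}^k)\le\overline Q_{h+1}^k(z_{h+1}^k)$. Concentration of the reward noise then gives
$$\sum_k\overline Q_h^k(z_h^k)\le\sum_k\big[r_h(z_h^k)+\overline Q_{h+1}^k(z_{h+1}^k)\big]+\widetilde O\big(\Lambda K\varepsilon+\Lambda\varepsilon^{-2-d/2}\big).$$
Both error terms are of order $\Lambda K^{1-2/(d+6)}$. Sum over $h$ and use optimism at stage one. By Azuma–Hoeffding, $\sum_{k,h}r_h(z_h^k)$ is within $\widetilde O(\sqrt{HK})$ of $\sum_kV_1^{\pi_k}(s_1^k)$, which proves (a).

**Part (b).** Let $\sigma\le1/2$ be a power of two with $\sigma\asymp K^{-1/d'}$. Restrict the actions to $\mathcal A_\sigma=\sigma\mathbb Z^{d_A}\cap\mathcal A$.

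An optimal action is a convex combination of the vertices of its grid cell. By Proposition 1,
$$\max_{a\in\mathcal A_\sigma}Q_h^*(s,a)\ge V_h^*(s)-\Lambda d_A\sigma^2.$$
The restriction thus costs at most $KH\Lambda d_A\sigma^2$ in total. By B.1, the restricted MDP has $(CB)^H$-Lipschitz optimal values.

Run Multiscale-UCB on the restricted MDP with $\rho_J=\sigma^2$ and $w_j=\rho_jK^{-1/\nu}$. Then $\alpha_jK\lesssim B^{\lceil\nu\rceil}A_j$. Only the cells meeting $\mathcal S\times\mathcal A_\sigma$ are used, so
$$N_j\lesssim K^{d/\nu}\rho_j^{-d_S}\max\{\rho_j,\sigma\}^{-d_A}.$$
After multiplication by $\rho_j^2$, the right side is a power of $\rho_j$ on each of $[\sigma^2,\sigma]$ and $[\sigma,1]$. Evaluating it at the three endpoints gives
$$\rho_j^2N_j\lesssim K^{d/\nu}\max\{\sigma^{4-d-d_S},\ \sigma^{2-d},\ 1\}=K^{d/\nu}\sigma^{4-d'}.$$
Hence $\rho_j\sqrt{KN_j}\lesssim K^{1+d/(2\nu)}\sigma^2$. Equations (7) and (9) prove (b). ∎

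### B.7. Additive noise (Theorem 5)

**Frozen estimates.** Use the cells and features of level $0$, so that $N\lesssim K^{d/(2\nu+d)}$ and $\alpha\lesssim BK^{-\gamma}$. Estimate $r_h$ and each coordinate of $f_h$ by the ridge estimator of Section 4.2, with $i=1$, $A=2$ and $\Theta=CB$. Clip $\hat r_h$ to $[-2,2]$, $\hat f_h$ to $\mathcal S$, and the bonus $b_h$ at $4$. As in B.3, with high probability,
$$|\hat r_h-r_h|\le b_h,\qquad|\hat f_h-f_h|\le b_h.$$
Recompute these objects only after an episode in which the determinant of some Gram matrix has doubled since the last update. This divides the episodes into $\widetilde O(HN)$ *segments*.

By (R2) and (R3), a cell with $n$ visits in total contributes $\widetilde O(\sqrt n+\alpha n)$ to the sum of the bonuses. Hence
$$\sum_kb_h(z_h^k)\le\widetilde O\big(\sqrt{KN}+\alpha K\big)=\widetilde O(BK^{1-\gamma}),\tag{12}$$
where $b_h$ denotes the bonus in force in episode $k$.

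**Planning.** Extend functions from $\mathcal S$ to $\mathbb R^{d_S}$ by coordinatewise projection. For a tuple $\mu$ of noise laws, set $V_{H+1}^\mu=0$ and
$$Q_h^\mu(z)=\hat r_h(z)+(1+L)b_h(z)+\int V_{h+1}^\mu\big(\hat f_h(z)+\xi\big)\,\mu_h(d\xi).$$
Let $V_h^\mu(s)$ be $\inf_x[\max_aQ_h^\mu(x,a)+L|s-x|]$, clipped to $[-1,1]$. The map from $Q$ to $V$ is monotone and nonexpansive in the sup norm. It produces $L$-Lipschitz functions and sends $Q_h^*$ to $V_h^*$.

Write $\widetilde Q,\widetilde V$ for the functions obtained from the true noise laws. Backward induction gives
$$Q_h^*\le\widetilde Q_h\le r_h+P_h\widetilde V_{h+1}+2(1+L)b_h.\tag{13}$$

In the first episode of a segment, the agent acts arbitrarily. After $n\ge1$ episodes of the segment, it acts greedily with respect to $Q^{\hat\mu}$. Here $\hat\mu_h$ is the empirical law of the residuals $s_{h+1}^i-\hat f_h(z_h^i)$ from these $n$ episodes.

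**Error in the noise law.** The functions $\widetilde V_h$ are fixed when the segment starts. The $i$-th residual is within $b_h(z_h^i)$ of the true noise, and the true noises are i.i.d. across episodes.

Apply Hoeffding's inequality to $\widetilde V_{h+1}(x+\xi)$. Take a union bound over stages, segment starts, $n$, and $x$ in a $1/(LK)$-net of $\mathcal S$. Nonexpansiveness then gives
$$\max_h\|Q_h^{\hat\mu}-\widetilde Q_h\|_\infty\le e^k:=\sum_{h<H}\Big(\widetilde O(n^{-1/2})+\frac Ln\sum_ib_h(z_h^i)\Big).$$
By Cauchy–Schwarz over the segments, the harmonic sum, and (12),
$$\sum_ke^k\le\widetilde O\big(H\sqrt{KHN}+HLBK^{1-\gamma}\big).$$

**Regret.** Outside the first episodes of the segments, $\widetilde V_h(s_h^k)\le\widetilde Q_h(z_h^k)+2e^k$. Combine this with (13), unroll over $h$, and apply Azuma–Hoeffding:
$$R_K\le\widetilde O\big(HN+\sqrt{HK}\big)+2H\sum_ke^k+2(1+L)\sum_{k,h}b_h(z_h^k)\le\widetilde O\big(BLH^{5/2}K^{1-\gamma}\big).\qquad∎$$
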